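\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\maj}{maj}
\newcommand{\F}{{\bf F}}

\begin{document}

\begin{center}
{\bf\Large How heavy is a brain that visits all its states?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
\end{center}
\vspace{-0.3cm}
{\small
For every sufficiently large $n$, we construct a McCulloch-Pitts
network of $n$ neurons that cycles through all its $2^n$ states and
whose weights are integers between $-n$ and $n$. Their absolute values
add up to at most $(2+o(1))n^2$, and for infinitely many $n$ the
constant $2$ is best possible. If just two states may be left out, then
$n+o(n)$ synapses of weight $\pm1$ are enough, at most three to a neuron.
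}

\section{Introduction}\label{sec.intro}

Nervous tissue works on a budget. A neuron is in contact with a tiny
fraction of the other neurons, and the strength of a contact cannot be
tuned with unlimited precision. The classical model of McCulloch and
Pitts~\cite{MP}, in its usual form, imposes neither limit. Our subject
is a purely mathematical one: how long can this model go without
repeating itself once it is put on a budget, too?

Write $H(d)=1$ for $d\ge0$ and $H(d)=0$ for $d<0$. A {\em network\/} of
$n$ neurons is a mapping $\Phi=(f_0,\ldots,f_{n-1})$ of the set
$\{0,1\}^n$ of {\em states\/} into itself, where
\[
f_i(x)=H\Bigl(\sum_{j}w_{ij}x_j-\theta_i\Bigr).
\]
No generality is lost in taking the weights $w_{ij}$ to be integers, and
we always do so. The {\em synapses\/} of neuron $i$ are the pairs
$(i,j)$ with $w_{ij}\ne0$. The {\em weight of neuron $i$\/} is
$\sum_j|w_{ij}|$ and the {\em weight of the network\/} is
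$\sum_{i,j}|w_{ij}|$. A {\em cycle of length $P$\/} consists of distinct
states $s,\Phi(s),\ldots,\Phi^{P-1}(s)$ with $\Phi^P(s)=s$. A network
with a cycle of length $2^n$ is said to have {\em period $2^n$.}

We write $\overline x$ for the complement of $x$, and $\hat x$ for the
vector that arises from $x$ when every $0$ is replaced by $-1$. Thus
$f_i(x)=1$ if and only if $\sum_j w_{ij}\hat x_j$ is at least some
constant. Depending on the sign of this constant, $f_i$ equals $1$ on at
most one state of every complementary pair, or on at least one state of
every such pair. If $\Phi$ is one-to-one, then $f_i$ equals $1$ on half
of all states, and so on exactly one state of every pair. This gives the
well-known fact that, in a one-to-one network,
\begin{equation}\label{eq.dual}
\sum_j w_{ij}\hat x_j\ne0,\qquad
f_i(x)=H\Bigl(\sum_j w_{ij}\hat x_j\Bigr),\qquad
\Phi(\overline x)=\overline{\Phi(x)}
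\end{equation}
for all $i$ and $x$.

Two kinds of neurons will be our building blocks. A {\em relay\/}
computes a single literal, $x_j$ or $\overline x_j$. A {\em voter\/}
computes the majority of three literals in distinct variables; it is
{\em unanimous\/} at the states where these literals have equal values.
Both kinds need only the weights $0$ and $\pm1$.

\section{The question}\label{sec.que}

In their search for networks as disorderly as a normal EEG, Chv\'atal and
Goldsmith~\cite{CG} constructed a network with period $2^n$ for every
$n$. Earlier, Ueda~\cite{Ued}, extending a theorem of Arimoto, had
obtained cycles of every length up to $2^n$. We know of no polynomial
bound on the weights needed for period $2^n$.

The network of~\cite{CG} is exponentially heavy, however its weights are
chosen. Its first neuron maps $(x_1,\ldots,x_n)$ to $\overline x_m$,
where $m$ is the length of the longest alternating prefix. Let
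$-w_1,\ldots,-w_n$ be the weights of this neuron and put
$T_j=\sum_{l\ge j}|w_l|$. By~(\ref{eq.dual}), the states that alternate
up to $x_m$ and have $x_m=x_{m+1}=1$ give
$(w_m-w_{m-1}+\cdots\pm w_1)+w_{m+1}>T_{m+2}$ for $1\le m<n$. Adding two
consecutive inequalities yields $w_j>T_{j+2}$, and so
$T_j>T_{j+1}+T_{j+2}$, for $1<j<n$. Hence the weight of this neuron grows
at least as fast as the Fibonacci numbers.

Is such a price inevitable? {\em What is the least weight of a network
with period $2^n$, and how much can be saved by settling for a slightly
shorter cycle?}

The closest earlier results count synapses. Zapata-Cort\'es and
Aracena~\cite[Proposition~4.1]{ZA} proved that, in a Boolean network that
has period $2^n$ with $n\ge3$ and commutes with complementation, every
coordinate depends on every variable. So period $2^n$ requires all $n^2$
synapses. With two synapses per neuron, Enciso and Just~\cite{EJ} reached
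cycles of length at least $c^n$ for every fixed $c<2$ and large $n$.
Boolean networks with two inputs per node reach length
$2^n-1$~\cite[Theorem~2]{ABG}, but they use addition modulo $2$, which no
neuron can perform.

Our answer, for all sufficiently large $n$, is as follows.
\begin{itemize}
\item Period $2^n$ is attained by a network of weight at most
$(2+o(1))n^2$ in which $|w_{ij}|\le n$ for all $i,j$
(Theorem~\ref{thm.full}).
\item When $n-2$ is a power of two, every network with period $2^n$ has
weight at least $2n^2-3n$ (Theorem~\ref{thm.lower}).
\item A cycle of length $2^n-2$ is attained by a network of relays and
voters whose weight is $n+o(n)$ (Theorem~\ref{thm.sparse}). Every shorter
length is attained with weight $O(n)$ (Theorem~\ref{thm.all}).
\end{itemize}
So the last two states multiply the least weight by a factor of order
$n$. The construction also bears on two matters raised in~\cite{CG}. It
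yields superexponentially many non-isomorphic networks with period $2^n$
(Section~\ref{sec.many}), and each of its neurons produces all short
firing patterns almost equally often (Section~\ref{sec.fire}).

\section{The answer}\label{sec.ans}

We will make relays and voters imitate a linear feedback shift register.
The difficulty is that there is no room for scratch work: a single
redundant neuron would cost half of the states. All intermediate results
must therefore be kept, reversibly, in the register itself.

Several ingredients are borrowed. Shift registers built on primitive
polynomials, and the devices of lengthening or shortening their cycles by
altering a few transitions, are classical~\cite{Gol}. Our feedback is
laid out as in the ring generators of~\cite{MRT}, and spreading a circuit
over consecutive cells is an instance of retiming~\cite{LS}. Altering
neurons at a complementary pair of states is also the recursive step
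of~\cite{CG}.

From now on, states are vectors over the two-element field $\F_2$, the
unit vectors are $e_0,\ldots,e_{n-1}$, and $n$ is sufficiently large
unless we say otherwise. Our first lemma is proved by a standard sieve
(compare~\cite{Coh}).

\begin{lemma}\label{lem.prim}
Let $n$ be sufficiently large, $m=n-1$, and $k=\lceil n/5\rceil$. There
is a primitive polynomial $p$ of degree $m$ over $\F_2$ whose first $k+1$
and last $k+1$ coefficients all equal $1$.
\end{lemma}
\begin{proof}
Let $F$ be the field with $Q=2^m$ elements. Let $U(F)$ be the
multiplicative group of polynomials over $F$ with constant term $1$,
taken modulo $z^{k+1}$, and define $U(\F_2)$ likewise. If $\chi$ is a
character of $F^*$ and $\lambda,\mu$ are characters of $U(F)$, not all
three trivial, then
\begin{equation}\label{eq.weil}
\Bigl|\sum_{\alpha\in F^*}\chi(\alpha)\,\lambda(1+z/\alpha)\,
\mu(1+\alpha z)\Bigr|\le 2k\sqrt Q.
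\end{equation}
This is Weil's bound. Indeed,
$f\mapsto\chi(f(0))\lambda(f/f(0))\mu(z^{\deg f}f(1/z))$ is a nontrivial
Hayes character on the monic polynomials prime to $z$, determined by the
$k$ next-to-leading coefficients of $f$ and by $f\bmod z^{k+1}$. Its
$L$-function is therefore a polynomial of degree at most $2k$ whose
inverse roots have modulus at most $\sqrt Q$ (\cite[Theorem~3]{Rhi},
\cite[Theorem~5.6]{EH}). The sum in~(\ref{eq.weil}) is the linear
coefficient of this polynomial.

Let $\nu:U(F)\to U(\F_2)$ send each element to the product of its $m$
Galois conjugates. This homomorphism is onto, since
$\nu(1+cz^j)=1+{\rm Tr}(c)z^j+\cdots$ and the trace is onto. Call
$\alpha\in F^*$ {\em good\/} if
\[
\nu(1+z/\alpha)=\nu(1+\alpha z)=1+z+\cdots+z^k.
\]
Given a divisor $d$ of $Q-1$, expand the indicator of the good $d$-th
powers in the $d$ characters $\chi$ with $\chi^d=1$ and the $4^k$
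characters of $U(\F_2)^2$. Nontrivial characters stay nontrivial when
composed with $\nu$, so~(\ref{eq.weil}) shows that the number of good
$d$-th powers is within $2k\sqrt Q$ of $(Q-1)/(d4^k)$. By inclusion and
exclusion over the $\omega$ primes dividing $Q-1$, the number of good
generators of $F^*$ is at least
\[
(Q-1)2^{-\omega}4^{-k}-2^{\omega}\cdot2k\sqrt Q.
\]
This is positive, since $2^\omega=Q^{o(1)}$ and $4^k=O(Q^{2/5})$. The
minimal polynomial $p$ of a good generator $\alpha$ is as required,
because $\nu(1+z/\alpha)$ and $\nu(1+\alpha z)$ are $p(z)$ and
$z^mp(1/z)$ modulo $z^{k+1}$.
\end{proof}

\noindent{\em A linear register.\/} Take this $p$ and set
\[
q=(1+z)p,\qquad B=\lfloor\sqrt n/7\rfloor,\qquad M=4B+1;
\]
note that $2(M+1)B\le n/6$. By Lemma~\ref{lem.prim}, the polynomial
$q+1+z^n$ is a sum of terms $z^r(1+z)$ with $n/5\le r\le 4n/5-1$. Since
$1+z=(1+z^{B+1})+z(1+z^B)$, it is also a sum of terms
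\begin{equation}\label{eq.terms}
z^r(1+z^d)\quad\mbox{with } d\in\{B,B+1\}\mbox{ and } n/5\le r\le 4n/5.
\end{equation}

Among the positions $0,1,\ldots,n-1$, we single out
\begin{itemize}
\item {\em receiving pairs\/} $(t,t+B)$, where $t=2B,4B,\ldots,2MB$;
\item {\em sending pairs\/} $(s,s+B)$ with $s\equiv0\pmod M$ and
$(s,s+B+1)$ with $s\equiv2B\pmod M$, where $2(M+1)B\le s\le n-3B$.
\end{itemize}
The members of these pairs are the {\em stations.\/} They lie between
$2B$ and $n-2B+1$, any two are at least $B$ apart, and their number is
$N=(1+o(1))n/B$.

Each term~(\ref{eq.terms}) equals $z^{n-s+t}+z^{n-s'+t}$ for some
receiving pair $(t,t+B)$ and some sending pair $(s,s')$. To see this, put
$s=n+t-r-d$ and $s'=s+d$. As $2B$ is prime to $M$, one of the $M$ values
of $t$ gives $s$ the residue that goes with $d$; and
$n/5\le s\le 29n/30$, so $s$ is in the permitted range.

Let $E$ be the linear mapping of the bits at the stations that, for each
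term of our sum, adds $x_s+x_{s'}$ to $x_t$. Collecting terms, we may say
that $E$ adds $\sum_s c_{ts}x_s$ to each $x_t$, where $c_{ts}=0$ unless
$s$ belongs to a sending pair, and
\begin{equation}\label{eq.q}
q=1+z^n+\sum_{t,s}c_{ts}z^{n-s+t}.
\end{equation}
Let $S$ be the cyclic shift $e_i\mapsto e_{i+1}$, with $e_n=e_0$. Our
register is the linear mapping $A$ of $\F_2^n$ that first applies $E$ at
the stations and then applies $S$.

\medskip
\noindent{\em Its imitation by neurons.\/} The mapping
\[
G(a,b,c)=\bigl(\maj(a,\overline b,\overline c),\;
\maj(\overline a,b,\overline c),\;\maj(\overline a,\overline b,c)\bigr)
\]
exchanges $000$ with $111$ and fixes the other six triples. A {\em
gate\/} is any mapping obtained from $G$ by complementing some inputs,
complementing some outputs, and permuting the outputs. It consists of
three voters. A {\em layer\/} applies gates to some disjoint triples of
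bits and leaves the other bits alone.

Take the gate that exchanges $100$ with $011$. Follow it by the gate that
exchanges $010$ with $101$ and then swaps the first two bits. The result
is
\begin{equation}\label{eq.xor}
(a,b,c)\mapsto(a,\,b,\,a+b+c).
\end{equation}

Jiang, Sun, Teng, Wu, Wu, and Zhang~\cite[Theorem~5]{JST} proved that
every invertible linear mapping of $\F_2^r$ is a product of $O(r/\log r)$
rounds, where a round performs additions $y_j\leftarrow y_j+y_i$ on
pairwise disjoint pairs of subscripts. Let $x_i',x_i''$ be the bits at
the $i$-th of our $N/2$ pairs of stations and put $y_i=x_i'+x_i''$. The
mapping $E$ preserves every $x_i''$ and acts on the $y_i$ by an
invertible linear mapping. Applying~(\ref{eq.xor}) to $(x_i',x_i'',x_j')$
performs $y_j\leftarrow y_j+y_i$ and preserves the second bit of every
pair, so a round takes two layers. Hence $E=L_D\cdots L_1$ for some
layers $L_1,\ldots,L_D$, where $D=O(\sqrt n/\log n)<B$. Letting
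$L_{D+1},\ldots,L_B$ be the identity, we have
\begin{equation}\label{eq.layers}
E=L_B\cdots L_2L_1.
\end{equation}

For $0\le j<B$, say that a position has {\em offset $j$\/} if it exceeds
some station by $j$. No position has two offsets, and the positions
$n-1$, $0$, $1$ have none. Given a mapping $L$ of the bits at the
stations, let $L^{[j]}$ apply it to the positions with offset $j$
instead, leaving all other bits alone. Define
\[
\Psi_0=S\,L_1^{[0]}L_2^{[1]}\cdots L_B^{[B-1]}
\qquad\mbox{and}\qquad \Psi(x)=\Psi_0(x)+e_0.
\]
Both are networks of relays and voters. Their voters are grouped into
gates with disjoint sets of inputs, no gate reads $x_0$ or $x_1$, and
neurons $0$ and $1$ are relays.

\begin{theorem}\label{thm.sparse}
For all sufficiently large $n$, the network $\Psi$ has one cycle of
length $2^n-2$ and one of length $2$. Only $O(n/\log n)$ of its neurons
are voters, and so its weight is $n+O(n/\log n)$.
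\end{theorem}
\begin{proof}
There are at most $ND=O(n/\log n)$ voters.

We have $Ae_i=e_{i+1}+\sum_t c_{ti}e_{t+1}$. Since the receiving pairs
precede the sending pairs, $e_{t+1}=A^{t+1}e_0$ for each receiving pair
$(t,t+B)$. Induction on $i$ now gives
\[
e_i=\Bigl(A^i+\sum_{s<i}\sum_t c_{ts}A^{i-s+t}\Bigr)e_0
\qquad(i=0,1,\ldots,n).
\]
So $h\mapsto h(A)e_0$ maps $\F_2[z]$ onto $\F_2^n$. By~(\ref{eq.q}) and
the case $i=n$, it maps $q$ to zero. Comparing dimensions, we get
isomorphisms
\[
\F_2^n\cong\F_2[z]/(q)\cong\F_2\times F,
\]
where $F=\F_2(\alpha)$ and $\alpha$ is a root of $p$. They turn $A$ into
multiplication by $(1,\alpha)$, the vector $e_0$ into $(1,1)$, and the
vector $e_1$ into $(1,\alpha)$.

Next, put $E_j=L_B\cdots L_{j+1}$ and consider the permutation
\[
K=E_1^{[1]}E_2^{[2]}\cdots E_{B-1}^{[B-1]}
\]
of the states. Mappings at different offsets commute, and for $1\le j<B$
we have $E_j^{[j]}S=SE_j^{[j-1]}$ and $E_jL_j=E_{j-1}$. As $E_{B-1}=L_B$
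and $E_0=E$, it follows that
\[
K\Psi_0=S\,E_0^{[0]}E_1^{[1]}\cdots E_{B-1}^{[B-1]}=AK.
\]
Since $K$ neither reads nor changes $x_0$ and $x_1$, we also have
$K\Psi(x)=AK(x)+e_0$. If $K(x)$ corresponds to $(\varepsilon,\beta)$ in
$\F_2\times F$, give $x$ the {\em label\/} $(\varepsilon,\gamma)$ with
$\gamma=\beta+1/(1+\alpha)$. Then $\Psi$ acts on labels by
\begin{equation}\label{eq.label}
(\varepsilon,\gamma)\mapsto(\varepsilon+1,\alpha\gamma).
\end{equation}
The order of $\alpha$ is the odd number $2^{n-1}-1$. Hence the labels
with $\gamma\ne0$ form one cycle and the two labels with $\gamma=0$ form
another.
\end{proof}

The same scheme can be carried out by hand in small cases. For instance,
$1+z^2+z^4+z^7$ is $1+z$ times the primitive polynomial
$1+z+z^4+z^5+z^6$. Stations $0,3,5$ and the two layers
of~(\ref{eq.xor}) produce the network
\begin{align*}
(x_0,\ldots,x_6)\mapsto\bigl(&\maj(x_1,\overline x_4,\overline x_6),\;
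\maj(x_0,x_3,\overline x_5),\;\maj(x_1,\overline x_4,x_6),\;x_2,\\
&\maj(x_0,x_3,x_5),\;\maj(x_1,x_4,x_6),\;\maj(\overline x_0,x_3,x_5)\bigr),
\end{align*}
which exchanges $1010101$ with $0101010$ and cycles through the other
$126$ states.

It remains to bring in the two missing states.

\begin{lemma}\label{lem.alter}
Let $a$ be a state and let $f$ be a relay, or a voter that is not
unanimous at $a$. Changing the value of $f$ at $a$ and $\overline a$
gives a neuron with all weights between $-n$ and $n$. Changing it at $a$
alone gives a neuron with all weights between $-(n+1)$ and $n+1$. In
either case, the new neuron has weight at most $2n$ if $f$ is a relay and
at most $4n$ if $f$ is a voter.
\end{lemma}
\begin{proof}
We have $f(x)=H(\ell(\hat x))$, where $\ell$ is a signed sum of one or
three coordinates. All its values are odd, and $\ell(\hat a)=\pm1$.
Complementing $f$ if necessary, we may assume that $\ell(\hat a)=1$.
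Since $|\hat a\cdot\hat x|\le n-2$ for all $x$ other than $a$ and
$\overline a$, the two altered functions are
\[
H\bigl((n-1)\ell(\hat x)-\hat a\cdot\hat x\bigr)\quad\mbox{and}\quad
H\bigl(n\,\ell(\hat x)-\hat a\cdot\hat x-1\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm.full}
For all sufficiently large $n$, there is a network with period $2^n$ and
weight at most $2n^2+O(n^2/\log n)$ in which $|w_{ij}|\le n$ for all
$i,j$.
\end{theorem}
\begin{proof}
By~(\ref{eq.dual}), complementation preserves each of the two cycles of
$\Psi$, and so the short cycle has the form $\{u,\overline u\}$. Given a
state $a$ on the long cycle, put $b=\Psi(a)$ and define
\[
\Phi(a)=u,\quad\Phi(u)=b,\quad
\Phi(\overline a)=\overline u,\quad\Phi(\overline u)=\overline b,
\]
with $\Phi=\Psi$ elsewhere. This inserts $u$ and $\overline u$ into the
long cycle, so $\Phi$ cycles through all the states. Now recall that
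$\Psi(u)=\overline u$. If $b_i\ne u_i$, then the $i$-th coordinates of
$\Phi$ and $\Psi$ differ precisely at $a$ and $\overline a$. If
$b_i=u_i$, then they differ precisely at $u$ and $\overline u$.

We choose $a$ so that Lemma~\ref{lem.alter} applies to every neuron.
Inspection of $G$ shows that each gate has two complementary inputs at
which none of its voters is unanimous, and that at every other input
exactly one is. On the three positions read by a gate, let $a$ be one of
these two special inputs. They produce complementary outputs, so if some
voter $i$ of the gate is unanimous at $u$, we can pick the one that makes
$b_i\ne u_i$. Different gates read different positions, and $a_0,a_1$
remain free to ensure that $a\notin\{u,\overline u\}$.

Now no voter is altered at a state where it is unanimous. As there are
only $O(n/\log n)$ voters, Lemma~\ref{lem.alter} gives the stated bounds.
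\end{proof}

\begin{theorem}\label{thm.all}
For all sufficiently large $n$ and all $P$ with $1\le P\le2^n-1$, there
is a network with a cycle of length $P$ in which $|w_{ij}|\le n+1$ for
all $i,j$. If $P\le2^n-2$, then it can be chosen to have weight at most
$5n+O(n/\log n)$.
\end{theorem}
\begin{proof}
For $P=2^n-1$, repeat the last proof, but alter $\Psi$ only at $a$ and
$u$. For $P=2^n-2$ take $\Psi$, and for $P=2^{n-1}-1$ take
$\Psi_0=K^{-1}AK$.

For all other $P$, we have $\alpha^P\ne1$. Put $\delta=e_0$ if $P$ is odd
and $\delta=e_0+e_1$ if $P$ is even. Adding $\delta$ to a state adds
$(P\bmod2,\rho)$ to its label, where $\rho$ is $1$ or $1+\alpha$. The
state $x$ with label $(0,\rho/(1+\alpha^P))$ lies on the long cycle, and
$\Psi^P(x)=x+\delta$ by~(\ref{eq.label}). So we close a cycle of length
$P$ by altering one or both of the relays $0$ and $1$ at the single state
$\Psi^{P-1}(x)$. By Lemma~\ref{lem.alter}, this adds at most $4n$ to the
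weight.
\end{proof}

We turn to lower bounds. The next lemma is essentially that of
Zapata-Cort\'es and Aracena~\cite{ZA}; we prove it in the form we need.
A {\em facet\/} is the set of all states with a prescribed value of one
bit.

\begin{lemma}\label{lem.odd}
In a network with period $2^n$, where $n\ge3$, each $f_i$ takes each of
its two values an odd number of times on every facet. In particular, no
$w_{ij}$ is zero.
\end{lemma}
\begin{proof}
Complementation commutes with the cyclic permutation $\Phi$, so it is a
power of $\Phi$; having order two, it is $\Phi^{2^{n-1}}$. Therefore
$2^{n-1}$ consecutive states include one state from each complementary
pair, and an odd number of them satisfy $f_i(x)\ne x_i$. This condition
is invariant under complementation, and a facet also includes one state
from each pair. So an odd number of states of the facet satisfy the
condition. Since $x_i$ takes each value an even number of times on the
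facet, $f_i$ takes each value an odd number of times. If $w_{ij}$ were
zero, these numbers would be even on every facet that leaves $x_j$ free.
\end{proof}

\begin{theorem}\label{thm.lower}
Let $h$ be a power of two with $1\le h\le n-2$. In a network with period
$2^n$, every neuron has weight at least $2h+1$. In particular, if $n-2$
is a power of two, then the network has weight at least $2n^2-3n$.
\end{theorem}
\begin{proof}
Suppose that a neuron $f$ has weights $w_0,\ldots,w_{n-1}$ whose absolute
values add up to $T\le2h$. Complementing an input of $f$ preserves the
conclusion of Lemma~\ref{lem.odd}, so we may assume that all $w_j$ are
positive. Since $T<2n$, one of them equals $1$, say $w_0$.
By~(\ref{eq.dual}), the sum $\sum_jw_jx_j$ never equals $T/2$, and
$f(x)=0$ if and only if this sum is at most $\lfloor T/2\rfloor$. Put
$c=\lfloor T/2\rfloor-1$. The number of zeros of $f$ on the facet $x_0=1$
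is the coefficient of $z^c$ in
\[
\frac1{1-z}\prod_{j=1}^{n-1}(1+z^{w_j}).
\]
Modulo $2$, each factor of the product is divisible by $1+z$. So the
series reduces to a polynomial of degree $T-2$ that is divisible by
$(1+z)^{n-2}$, and hence by $(1+z)^h=1+z^h$. Write it as $R+z^hR$, where
$R$ has degree $T-2-h$. From $T\le2h$ we get $T-2-h<c<h$. Thus the
coefficient of $z^c$ is even, contrary to Lemma~\ref{lem.odd}.
\end{proof}

\begin{corollary}
Let $n$ be sufficiently large and let $3\le d<n$. The longest cycle in a
network with at most $d$ synapses per neuron has length exactly $2^n-2$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm.sparse} attains this length and Lemma~\ref{lem.odd}
excludes $2^n$. Suppose that a cycle misses just one state $u$. If
$\Phi(u)=u$, then $\Phi$ is one-to-one and fixes $\overline u$ as well,
which is impossible. So $f_i(u)\ne u_i$ for some $i$. As
in~\cite[Proposition~3.1]{ZA}, this $f_i$ equals $1$ at $2^{n-1}\pm1$
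states, an odd number, and so it depends on all $n$ variables.
\end{proof}

Two gaps remain. For general $n$, we have placed the least weight of a
network with period $2^n$ only between $n^2$ and $(2+o(1))n^2$. And we do
not know whether a cycle of length $2^n-1$ can be had with weight $O(n)$.

\section{How many such networks are there?}\label{sec.many}

Call networks $\Phi$ and $\Phi'$ {\em isomorphic\/} if
$\Phi'=g\Phi g^{-1}$, where $g$ permutes the positions and complements
some of the bits. Chv\'atal and Goldsmith found that the networks with
period $2^n$ fall into $1$, $2$, and $56$ isomorphism classes for
$n=2,3,4$, and they suspected rapid growth. The unused layers
in~(\ref{eq.layers}) allow us to confirm this.

\begin{theorem}
The networks with period $2^n$ and all $|w_{ij}|\le n$ represent at least
$n^{(1/6-o(1))n}$ isomorphism classes.
\end{theorem}
\begin{proof}
The cycle structure in Theorem~\ref{thm.sparse} and the bound
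$|w_{ij}|\le n$ in Theorem~\ref{thm.full} hold for any layers that
satisfy~(\ref{eq.layers}). Keep $L_1,\ldots,L_D$ and let the next layers
be $J_1,J_1,J_2,J_2,\ldots,J_h,J_h$, where $h=\lfloor(B-D)/2\rfloor$ and
each $J_i$ applies $G$ itself to $\lfloor N/3\rfloor$ disjoint triples.
Each $J_i$ is its own inverse, so~(\ref{eq.layers}) is preserved, and
each can be chosen in $N^{(2/3-o(1))N}$ ways. Since $N=\Theta(\sqrt n)$
and $Nh=(1/2-o(1))n$, we get $n^{(1/6-o(1))n}$ distinct networks $\Psi$.
From each of them, derive one network $\Phi$ as in
Theorem~\ref{thm.full}.

Suppose that two of these satisfy $\Phi'=g\Phi g^{-1}$. Then $\Psi'$ and
$g\Psi g^{-1}$ differ at no more than eight states. Two distinct
functions of at most three variables each differ at $2^{n-6}$ states or
more, and so $\Psi'=g\Psi g^{-1}$. It remains to show that there are few
possibilities for $g$.

Associate with $\Psi$ a permutation $\sigma$ of the positions. If $x_j$
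is read by a relay, let $\sigma(j)$ be this relay. If it is read by a
gate, consider the $3\times3$ matrix of the weights $\pm1$ of the gate.
Let $\sigma(j)$ be the voter $i$ for which deleting row $i$ and column
$j$ leaves a singular matrix. For $G$, this happens exactly on the
diagonal, and the condition is unaffected by changing the signs of rows
or columns. So $\sigma$ is well defined, it is respected by isomorphisms,
and it does not depend on $J_1,\ldots,J_h$. Hence the permutation
underlying $g$ commutes with $\sigma$.

Unless it lands on a station, $\sigma$ increases by one the distance
(around the ring) from the preceding station. So each cycle of $\sigma$
contains a station, and a permutation commuting with $\sigma$ is
determined by its values at the stations. This leaves at most
$2^nn^N=n^{o(n)}$ possibilities for $g$.
\end{proof}

\section{Firing patterns}\label{sec.fire}

Chv\'atal and Goldsmith pointed out that their networks are visibly
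nonrandom: the first neuron never produces $000$ or $111$ in three
consecutive steps, and the others never produce $010$ or $101$. Perfect
balance is out of reach, since by Lemma~\ref{lem.odd} each neuron
produces $01$ an odd number of times per period whenever $n\ge3$. Our
networks come close to it.

\begin{theorem}
Let $n$ be sufficiently large and let $\Phi$ be the network constructed
for Theorem~\ref{thm.full}. For every neuron $i$, every
$k\le\sqrt n/7$, and every zero-one word of length $k$, the number of
states $x$ for which
\[
(x_i,\Phi(x)_i,\ldots,\Phi^{k-1}(x)_i)
\]
equals this word is within $4(k-1)$ of $2^{n-k}$. For all but
$O(n/\log n)$ neurons, the same holds for every $k\le n$.
\end{theorem}
\begin{proof}
The permutations $\Phi$ and $\Psi$ differ at four states, so the first
$k$ terms of their trajectories agree for all but at most $4(k-1)$
initial states. It is therefore enough to show that the count for $\Psi$
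is exactly $2^{n-k}$.

{\sc Case 1:} {\em position $i$ has none of the offsets
$1,\ldots,D-1$.}\\
This covers all but at most $ND=O(n/\log n)$ neurons. Here $K(x)_i=x_i$,
and $K\Psi K^{-1}$ is $y\mapsto Ay+e_0$. So it suffices to prove that the
linear mapping $y\mapsto(y_i,(Ay)_i,\ldots,(A^{n-1}y)_i)$ is one-to-one.
Its kernel lies in the hyperplane $y_i=0$ and is invariant under $A$,
which makes it an ideal of $\F_2\times F$. A nonzero ideal contains
$\F_2\times\{0\}$ or $\{0\}\times F$. The first of these is the set of
vectors fixed by $A$, which includes $(1,\ldots,1)$ because $E$ adds bits
in pairs. The second is a hyperplane that misses both $e_0$ and $e_1$.
Neither lies in the hyperplane $y_i=0$, and so the kernel is zero.

{\sc Case 2:} {\em position $i$ has one of the offsets
$1,\ldots,D-1$.}\\
Choose $x$ uniformly at random and, for each integer $\tau$, let
$v(\tau)$ be the restriction of $\Psi^\tau(x)$ to the stations. For
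$0\le j<B$, the restriction of $\Psi^\tau(x)$ to offset $j$ is
$L_j\cdots L_1v(\tau-j)$. Since $\Psi^\tau(x)$ is uniform and layers are
one-to-one, any $B$ consecutive vectors $v(\tau)$ are independent and
uniform. By the same formula, so are any $B$ consecutive restrictions to
one fixed offset, and hence any $B$ consecutive bits of neuron $i$.
\end{proof}

This is a statement about one neuron at a time. An observer of the whole
network will notice that most neurons almost always repeat what their
neighbour did a step earlier; for a general obstacle to pseudorandomness
of the whole state, see~\cite{CGY}.

We end with a question. Theorem~\ref{thm.lower} says how much weight a
neuron must carry, but not how that weight must be distributed, and each
of our neurons has a synapse of strength about $n$. Are there arbitrarily
large networks with period $2^n$ in which every $|w_{ij}|$ is $o(n)$?

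\end{document}
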